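# An Exchange Proof of the Optimal Cross-Entropy Bound under Test-time Adversaries

Claude

*Autonomous unpublished manuscript*

## Abstract

Bhagoji, Cullina, Sehwag and Mittal (2021) determined the smallest cross-entropy loss attainable on two-class data under test-time attack. It is the value of a convex program on a bipartite graph, which their recursive algorithm OptProb solves exactly. Their proof of the latter fact builds a dual certificate and carries an ordered partition of the graph through the recursion. In this paper, we give a proof that needs neither. We move mass between the algorithm's output and the solution of its first linear program so that both become feasible for the whole graph. Neither objective can improve under this exchange, which forces the amount moved to be zero. The argument covers every finite instance and every way of breaking ties, and its only analytic input is $\log s\le s-1$.

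## 1 Introduction

When a robustly trained classifier has a large loss, the fault may lie with the training method or with the data. A lower bound valid for all classifiers separates the two possibilities. For the cross-entropy loss, Bhagoji et al. (2021) obtain the exact bound in two steps. A short reduction expresses it as a convex program on a *conflict graph* (their Theorem 1). They then show that OptProb returns the minimizer of this program (their Theorem 3). The second step holds the difficulty and uses their Lemmas 2, 4 and 5. It is the main theorem that we reprove.

OptProb splits the graph in two, discards the edges between the parts, and solves each part separately. Discarding constraints cannot raise the minimum, so correctness comes down to one question:

*Why does the output satisfy the constraints that the algorithm discarded?*

To answer it, we clip the output $q$ at the algorithm's initial guess, which gives a feasible vector $\hat q$. We then add the difference $q-\hat q$ to the solution $y$ of the linear program that chose the split. The resulting vector $\hat y$ is also feasible. Writing $L$ for the loss and $r$ for the linear objective, we obtain

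$$0\le L(\hat q)-L(q)\le r^\top(\hat y-y)\le 0 .$$

The middle inequality is strict unless $q=\hat q$, so $q$ was feasible already.

### 1.1 Summary of Contributions

**A proof by one exchange.** We derive the correctness of OptProb from a two-case check on edges and one inequality for the logarithm. The proof uses no duality, optimality conditions or level sets, and it relies on no cited result.

**An induction on the theorem alone.** The only thing assumed of a recursive call is that it is correct. Termination, existence of the minimizer and its uniqueness all come out of this induction.

## 2 The Lower Bound on Cross-Entropy Loss

This section recalls the model and its reduction to a convex program. Both are due to Bhagoji et al. (2021), and we include their short argument for completeness.

### 2.1 Problem formulation

Let $P$ be a discrete distribution on $\mathcal X\times\{-1,1\}$ with support $\mathcal V$, and put $p_v=P(\{v\})>0$ for $v\in\mathcal V$. A soft classifier $h$ assigns to each $x\in\mathcal X$ a probability vector $(h(x)_1,h(x)_{-1})$.

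**Test-time adversary:** The adversary may replace $x$ by any point of a nonempty set $N(x)$. For $v=(x,c)\in\mathcal V$, write $N(v)=N(x)$ and

$$q^h_v=\inf_{\tilde x\in N(v)}h(\tilde x)_c .$$

**Loss:** The expected robust cross-entropy loss of $h$ is $L(q^h)$, where

$$L(q)=-\sum_{v\in\mathcal V}p_v\log q_v\in[0,\infty].$$

### 2.2 Reduction to a convex program

**Conflict graph:** Let $\mathcal A$ and $\mathcal B$ consist of the points of $\mathcal V$ with labels $1$ and $-1$ respectively. Join $u\in\mathcal A$ to $v\in\mathcal B$ when $N(u)\cap N(v)\ne\varnothing$, and call the edge set $\mathcal E$. Define

$$K=\{q\in[0,1]^{\mathcal V}: q_u+q_v\le 1\text{ for all }uv\in\mathcal E\}.$$

**Theorem 1** (Lower bound; Bhagoji et al., 2021, Theorem 1). *If $q^*$ minimizes $L$ over $K$, then every classifier has robust loss at least $L(q^*)$, and some classifier $h^*$ has $q^{h^*}=q^*$.*

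*Proof.* Evaluating any $h$ at a common point of $N(u)$ and $N(v)$ gives $q^h_u+q^h_v\le1$ for each edge $uv$. Thus $q^h\in K$, which proves the bound.

Set $h^*(x)_1=\sup\{q^*_u:u\in\mathcal A,\ x\in N(u)\}$, with $\sup\varnothing=0$. On $N(u)$ with $u\in\mathcal A$, this is at least $q^*_u$. On $N(v)$ with $v\in\mathcal B$, it is at most $1-q^*_v$, because every $u$ in the supremum is adjacent to $v$. Hence $q^{h^*}\ge q^*$. Since $L(q^*)\le L(\tfrac12\mathbf 1)<\infty$, strict inequality in any coordinate would contradict minimality. ∎

The classifier $h^*$ is measurable whenever the neighborhoods are, since the supremum is countable.

## 3 Computing the Lower Bound

In this section, an *instance* is any finite bipartite graph $(\mathcal A,\mathcal B,\mathcal E)$ with $\mathcal V=\mathcal A\cup\mathcal B$ nonempty and with weights $p_v>0$. One side may be empty, and the weights need not sum to one. We write $P(S)=\sum_{v\in S}p_v$ and define $K$ and $L$ as above.

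### 3.1 Algorithm overview

The algorithm uses the class frequencies as a guess $g$, together with a linear objective $r$:

$$g_v=\begin{cases}P(\mathcal A)/P(\mathcal V)&v\in\mathcal A,\\ P(\mathcal B)/P(\mathcal V)&v\in\mathcal B,\end{cases}\qquad r_v=\frac{p_v}{g_v}.$$

We have $0<g_v\le1$ at every vertex and $g_u+g_v=1$ on every edge. In particular, $g\in K$ and $L(g)<\infty$.

> **Algorithm 1: OptProb** (Bhagoji et al., 2021)
>
> 1. Choose any $y\in\{0,1\}^{\mathcal V}$ that maximizes $r^\top y$ over $K$. Its support $I$ is an independent set. Put $\mathcal A^+=\mathcal A\cap I$, $\mathcal A^-=\mathcal A\setminus I$, $\mathcal B^+=\mathcal B\cap I$ and $\mathcal B^-=\mathcal B\setminus I$.
> 2. **Split.** If $P(\mathcal A^+)P(\mathcal B^+)>P(\mathcal A^-)P(\mathcal B^-)$, run OptProb on the subgraphs induced by $\mathcal A^+\cup\mathcal B^-$ and by $\mathcal A^-\cup\mathcal B^+$. Return the concatenation of the two outputs.
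> 3. **Stop.** Otherwise, return $g$.

Step 1 is possible by the standard rounding argument. For $q\in K$ and $\theta$ uniform in $(0,1)$, the set $\{u\in\mathcal A:q_u>\theta\}\cup\{v\in\mathcal B:q_v>1-\theta\}$ is independent and has expected $r$-weight $r^\top q$. An independent set of largest weight is therefore optimal over all of $K$.

The test in Step 2 compares $y$ with the guess:

$$\text{if the algorithm stops, then } r^\top y\le r^\top g. \tag{1}$$

Indeed, if one side is empty, then $g=\mathbf 1\ge y$. Otherwise,

$$\frac{r^\top(y-g)}{P(\mathcal V)}=\frac{P(\mathcal A^+)}{P(\mathcal A)}+\frac{P(\mathcal B^+)}{P(\mathcal B)}-1=\frac{P(\mathcal A^+)P(\mathcal B^+)-P(\mathcal A^-)P(\mathcal B^-)}{P(\mathcal A)P(\mathcal B)}.$$

The original algorithm also records a dual vector. This has no effect on the returned probabilities, and we treat it in Appendix A.

### 3.2 Proof of algorithm optimality

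**Theorem 2** (Correctness of OptProb; Bhagoji et al., 2021, Theorem 3). *On every instance, and for all choices in Step 1, Algorithm 1 terminates and returns the unique minimizer of $L$ over $K$.*

We use two lemmas. The first bounds the change in loss when some coordinates are reset to the guess. The second is the exchange.

**Lemma 1** (Resetting coordinates). *Let $q\in(0,1]^{\mathcal V}$, and let $\hat q_v\in\{q_v,g_v\}$ for every $v$. Then*

$$L(\hat q)-L(q)\le r^\top(q-\hat q),$$

*with equality only if $\hat q=q$.*

*Proof.* An unchanged coordinate contributes zero to both sides. At a changed coordinate, $p_v\log(q_v/g_v)<p_v(q_v/g_v-1)=r_v(q_v-g_v)$. ∎

**Lemma 2** (Exchange). *Let $I$ be an independent set with indicator vector $y$. Suppose $q\in[0,1]^{\mathcal V}$ satisfies $q_u+q_v\le1$ on every edge that meets $I$. Then both of the following vectors lie in $K$:*

$$\hat q_v=\begin{cases}\max(q_v,g_v)&v\in I,\\ \min(q_v,g_v)&v\notin I,\end{cases}\qquad\qquad \hat y=y+q-\hat q .$$

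*Proof.* Let $e_v=\max(q_v-g_v,0)$ and $d_v=\max(g_v-q_v,0)$ be the excess and the deficit of $q$ at $v$. Then

$$(\hat q_v,\hat y_v)=\begin{cases}(g_v+e_v,\ 1-d_v)&v\in I,\\ (g_v-d_v,\ e_v)&v\notin I,\end{cases}$$

and all these entries lie in $[0,1]$. Take an edge $uv$, and recall that $g_u+g_v=1$.

If one endpoint, say $u$, lies in $I$, then $v\notin I$ and $q_u-g_u\le g_v-q_v$. This gives $e_u\le d_v$ and $e_v\le d_u$, so

$$\hat q_u+\hat q_v=1+e_u-d_v\le1,\qquad \hat y_u+\hat y_v=1-d_u+e_v\le1 .$$

If neither endpoint lies in $I$, then

$$\hat q_u+\hat q_v\le g_u+g_v=1,\qquad \hat y_u+\hat y_v\le(1-g_u)+(1-g_v)=1 .\qquad ∎$$

*Proof of Theorem 2.* We induct on $|\mathcal V|$.

Suppose the algorithm stops. Let $q\in K\setminus\{g\}$ have finite loss. Lemma 1 with $\hat q=g$, the optimality of $y$, and (1) give

$$L(g)-L(q)<r^\top(q-g)\le r^\top(y-g)\le0 .$$

So the output $g$ is the unique minimizer.

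Suppose the algorithm splits. The test forces $\mathcal A^+$ and $\mathcal B^+$ to be nonempty, so both parts are nonempty and smaller than $\mathcal V$. No edge joins $\mathcal A^+$ to $\mathcal B^+$, so the edges inside the parts are exactly those that meet $I$. Let $K'\supseteq K$ be the set of vectors in $[0,1]^{\mathcal V}$ that satisfy the constraints of these edges.

The set $K'$ is the product of the feasible sets of the two parts, and $L$ is the sum of their losses. By induction, both calls terminate and the output $q$ is the unique minimizer of $L$ over $K'$. Its entries are positive because $L(q)\le L(g)<\infty$.

Take $\hat q,\hat y\in K$ from Lemma 2. The optimality of $q$, Lemma 1, and the optimality of $y$ give, in turn,

$$0\le L(\hat q)-L(q)\le r^\top(q-\hat q)=r^\top(\hat y-y)\le0 . \tag{2}$$

Equality holds in Lemma 1, so $q=\hat q\in K$. Since $q$ is the unique minimizer over $K'\supseteq K$, it is the unique minimizer over $K$. ∎

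By Theorem 1, the output of OptProb on the conflict graph therefore gives both the least possible robust cross-entropy loss and a classifier that attains it.

### 3.3 Complexity analysis

The calls that stop partition $\mathcal V$ into nonempty sets, and every other call has two children. The algorithm thus solves at most $2|\mathcal V|-1$ linear programs.

## 4 Example: The Exchange on Four Points

Consider a path on four vertices with alternating labels and weights $\frac18(3,1,1,3)$. Here $g=\frac12\mathbf 1$, $r=\frac14(3,1,1,3)$ and $y=(1,0,0,1)$, so the algorithm discards the middle edge.

**Why can the recursive calls not violate this edge?** The vector $q=(0.2,0.8,0.3,0.7)$ is feasible for both parts and does violate it. The exchange produces

$$\hat q=(0.5,0.5,0.3,0.7),\qquad \hat y=(0.7,0.3,0,1).$$

Since $r^\top(\hat y-y)=-0.15$, clipping lowers the loss by at least $0.15$. Correct recursive calls therefore cannot return $q$. They return $\frac14(3,1,1,3)$, which the exchange leaves fixed.

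## 5 Related Work

**Limits on robust learning.** The closest work is Bhagoji et al. (2021), to whom both theorems and the algorithm are due. Their proof of Theorem 2 has three components, which we replace as follows.

| Task | Bhagoji et al. (2021) | This paper |
|---|---|---|
| Recognizing an optimum | A primal-dual certificate with five conditions (their Lemma 2) | A feasible minimizer of a relaxation is optimal |
| A call that stops | Strong duality and complementary slackness (their Lemma 4) | Lemma 1 and (1) |
| A call that splits | Ordered partitions of both sides, with four inductive properties (their Lemma 5) | Lemma 2 and (2) |

Later work treats general binary distributions (Frank & Niles-Weed, 2022), the multi-class 0–1 loss (Dai et al., 2023) and general multi-class losses (García Trillos & García Trillos, 2025). These results characterize the optimal loss and are not aimed at the correctness of this recursion.

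**Entropy of bipartite graphs.** The minimum of $L$ over $K$ is a graph entropy. Körner & Marton (1988) compute it for bipartite graphs by repeatedly removing a set of extremal ratio together with its neighborhood; see also Cardinal et al. (2009, Section 7.1). That procedure differs from Algorithm 1, although its paired blocks resemble those in the proof of Bhagoji et al.

**Isotonic regression.** Replacing $q_v$ by $1-q_v$ on $\mathcal B$ turns the edge constraints into order constraints. Algorithm 1 then becomes the partitioning method of Maxwell & Muckstadt (1985) and Spouge et al. (2003), applied to the Bernoulli likelihood. This gives another route to Theorem 2. Luss et al. (2012) and Luss & Rosset (2011) analyze that method by describing the optimum in blocks through the Karush–Kuhn–Tucker conditions and then proving that no cut divides a block. Our proof needs no description of the optimum.

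**Threshold theorems.** Hochbaum & Queyranne (2003) relate the level sets of an order-constrained optimum to minimum cuts. Bach (2011, Section 9.1) uses the analogous submodular result to justify a divide-and-conquer algorithm. On this route, one first proves the threshold theorem and then deduces that the problem separates along the cut. Our conclusion $q=\hat q$ is a form of this known threshold property. Here it comes out of (2), in the same step that completes the induction.

**Exchange arguments.** Trading pieces between two optimal solutions is a classical device, used for vertex packing by Nemhauser & Trotter (1975). Lemma 2 reflects the fact that order constraints are preserved by maxima, minima and constant shifts, which is basic in discrete convex analysis (Murota, 2003). Our contribution is to make the exchange between the recursive output and the solution of the linear program. We have not seen this argument elsewhere.

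## 6 Discussion

The proof is short because it uses the optimality of $y$ against *fractional* points of $K$. Comparing $y$ only with other independent sets requires extracting sets from $q$, which is how blocks and level sets enter the earlier proofs. The single fractional competitor $\hat y$ handles all coordinates of both parts at once.

We have not revisited the Gaussian formula of Bhagoji et al. (2021), which is independent of the algorithm. Our argument is also specific to two classes, since Lemma 2 uses the fact that each conflict involves exactly two vertices.

## A The Adversary's Vector

The appendices recover two by-products of the original proof. Neither is needed for Theorems 1 and 2.

Write $K=\{q\ge0:Mq\le\mathbf 1\}$, where $M$ has one row for each edge and one for each vertex. At a stop, the original algorithm also returns a minimizer $z$ of $\mathbf 1^\top z$ subject to $z\ge0$ and $M^\top z\ge r$. At a split, it concatenates the two returned vectors and puts zero on the discarded edges. We show that the final pair $(q,z)$ satisfies

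$$z\ge0,\qquad \mathbf 1^\top z=P(\mathcal V),\qquad q_v(M^\top z)_v=p_v\quad\text{for all }v .$$

At a stop, (1) and $g\in K$ show that the linear program has value $r^\top g=P(\mathcal V)$. Linear programming duality then gives $\mathbf 1^\top z=P(\mathcal V)$, and dual feasibility gives $z\ge0$ and $q_v(M^\top z)_v\ge p_v$. Concatenation preserves these three properties. Since $q\in K$ by Theorem 2,

$$P(\mathcal V)\le\sum_v q_v(M^\top z)_v=z^\top Mq\le\mathbf 1^\top z=P(\mathcal V),$$

so equality holds at every vertex.

## B Vertices of Weight Zero

A conflict graph has no vertex of weight zero, because $\mathcal V$ is the support of $P$. Suppose we allow such vertices anyway, with $P(\mathcal V)>0$, and omit their terms from $L$. As in the original algorithm, take $r=p$ when one side has mass zero. The minimizer need not be unique, but the same induction shows that the output is a minimizer.

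If one side has mass zero, the algorithm stops with $g\in K$ and $L(g)=0$. Otherwise $g>0$, and the proof of Theorem 2 applies with Lemma 1 restricted to vertices of positive weight. This settles a stop. At a split, both parts have positive mass, and (2) gives $\hat q_v=q_v$ whenever $p_v>0$.

It remains to extend this equality to the other vertices. Put $t=P(\mathcal A)/P(\mathcal V)$, and let $S$ be the vertex set of any later call that stops. It lies inside one part, and for some $s$ the output equals $s$ on $S\cap\mathcal A$ and $1-s$ on $S\cap\mathcal B$. Clipping changes every coordinate in $S$ if $S\subseteq\mathcal A^+\cup\mathcal B^-$ and $s<t$, or if $S\subseteq\mathcal A^-\cup\mathcal B^+$ and $s>t$. In all other cases it changes none. Since $P(S)>0$, some coordinate in $S$ is unchanged, and hence all are. These sets partition $\mathcal V$, so $q=\hat q\in K$.
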